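# Scale Mixture Sparse Estimation with Arbitrarily Correlated Dictionaries and Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian estimators built on Gaussian scale mixtures (VB-GSM) are valued for tolerating correlated dictionaries. We ask how far this tolerance can be pushed in polynomial time. We analyze a randomized modification of VB-GSM that updates posterior leverages in place of prior variances. The dictionary has $m$ columns, and we assume only that any $K$ of them are linearly independent. The support, of size $k$, is arbitrary. The nonzero coefficients are independent Gaussians, with an arbitrary unknown scale for each active column and a bounded ratio of mean to standard deviation.

With $O(\varepsilon^{-5}\log^3(m/\varepsilon))$ noiseless snapshots and centered coefficients, recovery is exact with high probability once $K\ge(1+\varepsilon)k$. With Gaussian noise of known variance and $K$ a suitable multiple of $k$, a polylogarithmic number of snapshots gives a prediction error within a constant factor of least squares on the true support. With a single noiseless snapshot, $K=k^{O(\log\log m)}\exp(O(\sqrt{\log m\log\log m}))$ suffices for exact recovery with probability $0.99$. No coherence, restricted eigenvalue or condition number enters these recovery conditions.

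## 1. INTRODUCTION

Sparse estimation is well understood when the columns of the dictionary are nearly orthogonal. In source localization and many regression problems they are not, and Bayesian methods are often preferred for this reason. We consider observations of the form

$$Y=\Phi X+E, \tag{1}$$

where $\Phi=[\phi_1,\dots,\phi_m]\in\mathbb R^{n\times m}$ is known and $X\in\mathbb R^{m\times T}$ has $k\ge1$ nonzero rows. The $T$ columns of $Y$ are called snapshots. The case $T=1$ is ordinary sparse regression.

VB-GSM, also known as sparse Bayesian learning (Tipping, 2001), gives each row of $X$ a Gaussian prior and learns the variances. Wipf (2016) compared it with bilinear Gaussian factorizations and traced its advantage to an insensitivity to correlations in $\Phi$. That analysis concerns the cost function. It leaves open whether an efficient algorithm can turn this insensitivity into recovery for every dictionary.

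Some assumption is needed, since the worst-case problem is NP-hard (Natarajan, 1995). Under standard complexity assumptions it is also hard to approximate (Foster et al., 2015), and the optimal prediction rate is out of reach (Zhang et al., 2014). We place the assumption on the coefficient values and leave the geometry of $\Phi$ free.

**(A1)** Any $K$ columns of $\Phi$ are linearly independent, for a known integer $K$ with $k<K<m$.

**(A2)** The nonzero rows of $X$ are $d_jg_j^\top$ for $j\in S$, where $|S|=k$ and $d_j>0$. The entries $g_{j\tau}$ are independent Gaussians with variance one and means in $[-\nu,\nu]$. We write $\kappa=\sqrt{1+\nu^2}$.

**(A3)** $E$ is independent of $X$ and has iid $\mathcal N(0,\lambda_0)$ entries, where $0\le\lambda_0\le\lambda$ for a known $\lambda>0$.

The support, scales and means are fixed and unknown, and may be chosen by an adversary who sees $\Phi$. For $\nu=0$, (A2) is the usual model of uncorrelated Gaussian sources. For $T=1$ it also covers an arbitrary sparse vector whose nonzero entries receive relative perturbations of size $1/\nu$, as in smoothed analysis (Spielman & Teng, 2004).

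The earlier guarantees that we know of need many snapshots, a restricted dictionary, or a random support. MUSIC works under (A1) alone but requires $T\ge k$ (Feng & Bresler, 1996). So does the theorem of Wipf & Rao (2007) that orthogonal source rows remove the spurious minima of VB-GSM. For $T<k$, compressive MUSIC relies on another method to find $k-T$ active columns first (Kim et al., 2012). Average-case analyses with random coefficients retain incoherence-type conditions (Gribonval et al., 2008; Eldar & Rauhut, 2010). Other analyses of sparse Bayesian learning treat clustered dictionaries (Wipf, 2011) or stationary points for iid Gaussian designs (Xiao & Slock, 2026).

For $T=1$, Kelner et al. (2021; 2024) handle ill-conditioned designs with graphical or latent-variable structure. The closest result in generality is that of Chandrasekaran et al. (2025). They allow a worst-case design with a *uniformly random support*, and obtain prediction error $\epsilon$ from $\mathrm{poly}(k,\log m,1/\epsilon)$ samples. Our model is complementary, with a worst-case support and random values. For a general dictionary in this model, the baseline is to guess $n$ columns containing $S$, which takes at least $(m/n)^k$ trials on average.

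We make the following contributions, all under (A1)–(A3):

- In Section 2 we reparameterize VB-GSM by its leverages and define a randomized polynomial-time update.
- In Section 3 we prove that polylogarithmically many snapshots give exact noiseless recovery when $K\ge(1+\varepsilon)\kappa k$. With noise and $K$ a suitable multiple of $\kappa k$, the squared prediction error is $O(\lambda\kappa kT)$.
- In Section 4 we treat one snapshot. For fixed $\nu$ and fixed success probability, $K=m^{o(1)}$ suffices whenever $\log k=o(\log m/\log\log m)$.

The algorithm combines three known ideas. It rescales the dictionary to a radially isotropic position (Barthe, 1998; Forster, 2002; Hardt & Moitra, 2013). It reweights candidates multiplicatively, with a cap (Clarkson, 1995; Warmuth & Kuzmin, 2008). It adds noise to limit what adaptive choices reveal about the data (Dwork et al., 2015; Russo & Zou, 2016). The new step is to show that the information revealed about an active coefficient is matched by progress toward selecting its column. All proofs are in the appendices.

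## 2. A LEVERAGE PARAMETERIZATION OF VB-GSM

Dividing $\Phi$ and $Y$ by $\sqrt\lambda$, we take $\lambda=1$ except when stating error bounds. The symbol $C$ denotes an absolute constant whose value may change between occurrences.

### 2.1. Prescribing the Leverages

Let $v\in(0,\infty]^m$ be a vector of prior variances and put $A=\{j:v_j=\infty\}$. Let $P$ be the orthogonal projector onto the complement of the span of $\Phi_A$, and define

$$M=\Big(I+\sum_{j\notin A}v_jP\phi_j\phi_j^\top P\Big)^{-1/2}P,\qquad H=I-M^2 .$$

The matrix $M$ is symmetric, $0\preceq M\preceq I$, and

$$\|My\|^2=\min_x\ \|y-\Phi x\|^2+\sum_j x_j^2/v_j . \tag{2}$$

Suppose $|A|<K$. Solving (2) for each snapshot gives the unique posterior mean $\bar X$, which satisfies $\Phi\bar X=HY$. For $j\notin A$, (A1) gives $M\phi_j\ne0$, and we set

$$u_j=\frac{M\phi_j}{\|M\phi_j\|},\qquad \ell_j=v_j\|M\phi_j\|^2,\qquad \mu_j=(MY)^\top u_j\in\mathbb R^T .$$

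The *leverage* $\ell_j\in(0,1)$ is the fraction of prior variance removed by the data. Directly from the definitions,

$$\sum_{j\notin A}\ell_ju_ju_j^\top=P-M^2\preceq H\preceq I,\qquad \operatorname{tr}H=|A|+\sum_{j\notin A}\ell_j . \tag{3}$$

In this notation the VB-GSM update multiplies $v_j$ by $1+\ell_j(\|\mu_j\|^2/T-1)$. MacKay's (1992) version multiplies it by $\|\mu_j\|^2/T$. We keep the statistic $\mu_j$ but apply the multiplicative update to the leverages. A standard scaling iteration, which does not involve $Y$, makes this possible.

**Proposition 2.1.** *Assume (A1). Let $p\in(0,1]^m$ satisfy $\sum_jp_j=K$, and let $A=\{j:p_j=1\}$. Put $v_j=\infty$ on $A$. Off $A$, start from $v_j=1$ and iterate $v_j\leftarrow v_jp_j/\ell_j$. Then $\sum_{j\notin A}|\ell_j-p_j|\le\delta$ is reached within*

$$4m\delta^{-2}\big(2\log\det(I+\Phi\Phi^\top)-\log\Delta\big)$$

*steps, where $\Delta=\min_{|J|=K}\det(\Phi_J^\top\Phi_J)$.*

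### 2.2. The Randomized Update

The parameters are $\Lambda>1$, $\alpha\in(0,1]$, $\delta\in(0,1]$ and a threshold $\theta\ge2b$, where

$$Z=mT,\qquad b=4\sqrt{\log Z}.$$

Start with counters $N_j=0$ and repeat the following for $Z^5$ rounds.

1. Set $p_j=\min(1,c\Lambda^{N_j})$, with $c$ determined by $\sum_jp_j=K$. Since $m>K$, fewer than $K$ of the $p_j$ equal one.
2. Compute $v$ by Proposition 2.1, and then $M$, $u_j$, $\mu_j$ and $\bar X$. Put $r=\max_{j\notin A}\|\mu_j\|$. Stop if $r=0$.
3. Draw independently a uniform snapshot index $\tau$, a uniform $U\in(0,1)$, and $\xi\sim\mathcal N(0,I_n)$. With $Y_\tau$ the chosen snapshot, form
$$\sigma=rU^{1/(2\alpha)},\qquad z=MY_\tau/\sigma+\xi .$$
4. *Select* every $j\notin A$ with $|u_j^\top z|\ge\theta$, and increase its counter by one.

The output is the $\bar X$ of the round with the smallest data term $\|MY\|_F$.

We count exact real arithmetic operations, matrix square roots and random draws. By Proposition 2.1, their number is polynomial in $m,n,T,1/\delta$ and the bit length of $\Phi$ and $\lambda$. The conditioning of $\Phi$ affects only this count.

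## 3. CASE I: A FEW SNAPSHOTS

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), let $0<\varepsilon\le1$, and suppose*

$$T\ge C\varepsilon^{-5}\log^3(mT).$$

*Run the algorithm with $\alpha=1$, $\delta=\varepsilon/100$, $\Lambda=1+\delta$ and $\theta=b/\delta$. Each of the following holds with probability at least $1-1/(mT)$ over $X$, $E$ and the algorithm.*

*(i) If $\lambda_0=0$ and $K\ge(1+\varepsilon)\kappa k$, then $\bar X=X$.*

*(ii) If $K\ge5(1+\varepsilon)\kappa k$, then $\|\Phi(\bar X-X)\|_F^2\le C\lambda KT$.*

**Noiseless Case:** Suppose the coefficients are centered and any $n$ columns are independent. Taking $K=n$, part (i) gives recovery from $n\ge(1+\varepsilon)k$ measurements per snapshot, without knowledge of $k$. This is optimal up to the factor $1+\varepsilon$, because for $n=k$ every set of $k$ columns fits the data. Compared with MUSIC, the number of snapshots drops from $k$ to a power of $\log m$.

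**Noisy Case:** Take $\varepsilon=1$, $K=\lceil10\kappa k\rceil$ and $\lambda=\lambda_0$. Part (ii) gives error $O(\lambda\kappa kT)$, while least squares on the true support has expected error $\lambda kT$. The bound does not depend on the signal amplitudes.

The mechanism is as follows. For $\alpha=1$, column $j$ is selected with probability nearly proportional to $\|\mu_j\|^2$. By (3), the leverage-weighted sum of these quantities over all columns is at most about $\|MY\|_F^2$, however correlated the columns are. The unweighted sum over active columns is at least about as large, unless their contributions to $MY$ cancel. The active columns then gain leverage whenever the budget $K$ exceeds $k$.

For a fixed $M$, Gaussian coefficients rarely cancel. The difficulty is that $M$ is learned from $Y$. The added noise lets us track exactly what a run has revealed about each coefficient. The random noise level ensures that a round which may reveal something about row $j$ also has a comparable chance, up to logarithmic factors, of selecting column $j$. Each column needs only logarithmically many selections, so most of its randomness survives to the end.

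## 4. CASE II: A SINGLE SNAPSHOT

With $T=1$, every round probes the same coefficients, and their conditional variances may shrink geometrically. We therefore make each selection count for much more, so that only about $\sqrt{\log m}$ selections per column are needed.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3) with $T=1$ and $m\ge20$. Let $0<\beta\le1/2$, and suppose*

$$K\ge(1+\nu)^3\,(k/\beta)^{C\log\log m}\,\exp\!\big(C\sqrt{\log m\,\log\log m}\big). \tag{4}$$

*Run the algorithm with $\delta=1$, $\theta=2b$, $\alpha=1/\log(\theta^2)$ and $\Lambda=\exp\sqrt{\log m\log\log m}$. With probability at least $1-\beta$ over $X$, $E$ and the algorithm,*

$$\|\Phi(\bar X-X)\|^2\le C\lambda K\log m ,$$

*and in addition $\bar X=X$ if $\lambda_0=0$.*

If $k$, $\nu$ and $1/\beta$ are polylogarithmic in $m$, then (4) asks for $K=\exp(O(\sqrt{\log m\log\log m}))$. This grows more slowly than any power of $m$. The exponent in the running time does not depend on $k$.

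## 5. EXAMPLES

If the rows of $\Phi$ are drawn independently from any distribution with a density and $n<m$, then (A1) holds almost surely with $K=n$. Both theorems therefore apply to Gaussian designs with an arbitrary, unknown, positive definite covariance.

Assumption (A1) is also unchanged when $\Phi$ is replaced by $\Psi\Phi D$, with $\Psi$ invertible and $D$ invertible and diagonal. These include the transformations that separate the two VB factorizations in Wipf (2016). It further permits tight clusters of columns, nested to any depth.

## 6. DISCUSSION

For Gaussian sources and polylogarithmically many snapshots, correlation in the dictionary is not a computational obstacle to sparse estimation. Linear independence of slightly more than $k$ columns at a time is enough for exact recovery of centered sources.

The results concern the modified update of Section 2, and we make no claim about the unmodified VB-GSM iteration. The constants and the number of rounds are not optimized, and we report no experiments. For a single snapshot, (4) is slightly superpolynomial in $k$ and larger than polylogarithmic in $m$. Whether $K=\mathrm{poly}(k,\log m)$ suffices there remains open.

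## APPENDIX A. COMMON TOOLS

### A.1. Proof of Proposition 2.1

Let $\Sigma=I+\sum_{j\notin A}v_jP\phi_j\phi_j^\top P$ and $F(v)=\log\det\Sigma-\sum_{j\notin A}p_j\log v_j$. By concavity, one step raises $\log\det\Sigma$ by at most $\sum_{j\notin A}(p_j-\ell_j)$. Hence $F$ drops by at least

$$\sum_{j\notin A}\Big(p_j\log\frac{p_j}{\ell_j}-p_j+\ell_j\Big)\ge\sum_{j\notin A}\big(\sqrt{p_j}-\sqrt{\ell_j}\big)^2\ge\frac1{4m}\Big(\sum_{j\notin A}|p_j-\ell_j|\Big)^2 .$$

Initially $F\le\log\det(I+\Phi\Phi^\top)$.

For a lower bound, let $J$ index the $K-|A|$ largest finite variances. Then $\sum_{j\in J}\log v_j\ge\sum_{j\notin A}p_j\log v_j$. Keeping one term in the expansion of $\det\Sigma$ in principal minors gives

$$F\ge\log\det(\Phi_J^\top P\Phi_J)=\log\frac{\det(\Phi_{A\cup J}^\top\Phi_{A\cup J})}{\det(\Phi_A^\top\Phi_A)}\ge\log\Delta-\log\det(I+\Phi\Phi^\top).$$

The step bound follows. ∎

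### A.2. Solved States

A *state* is a vector of counters. It determines $p$, $A$ and $M$ without reference to $Y$. For $j\in S$ put $a_j=d_j\|M\phi_j\|$, which vanishes exactly when $j\in A$. Also put $f=\|M\Phi X\|_F$.

Fix a failure level $\eta\in(0,1)$. If $\lambda_0=0$, set $W=0$ and $\omega=1$. Otherwise set

$$W=(2K+1)\big(2T+3\log(2m/\eta)\big),\qquad\omega=5 .$$

Call a state *solved* if $f\le2\sqrt W$.

**Lemma A.1.** *With probability at least $1-\eta$ over $(X,E)$, both statements below hold.*

*(a) If the algorithm visits a solved state, its output satisfies $\|\Phi(\bar X-X)\|_F^2\le27W$. If also $\lambda_0=0$, then $\bar X=X$.*

*(b) In every unsolved state, $0<r\le3f/2$ and*

$$\sum_{j\notin A}p_j\|\mu_j\|^2\le(1+\delta)(f+\sqrt W)^2\le(1+\delta)\,\omega\sum_{j\in S\setminus A}a_j\|g_j\|\,\|\mu_j\| . \tag{5}$$

*Proof.* Let $P_J$ project onto the span of $\Phi_J$. For finite $v$, put $V=\operatorname{diag}(v)$ and expand $\det(I+\Phi V\Phi^\top+yy^\top)$ in principal minors. Comparing with the matrix determinant lemma shows that

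$$H=\sum_J\pi_JP_J,\qquad \pi_J\propto\det(\Phi_J^\top\Phi_J)\prod_{j\in J}v_j,\qquad\sum_J\pi_J=1 .$$

This is a known identity for determinantal sampling (see Dereziński & Mahoney, 2021).

Use $\Pr(\chi^2_q\ge2q+3x)\le e^{-x}$ and a union bound over independent sets $J$. With probability at least $1-\eta$, this gives $\|P_JE\|_F^2\le(2T+3\log(2m/\eta))\operatorname{tr}P_J$ for all $J$. By averaging and passing to limits, $\langle E,HE\rangle\le W$ for every $v\in(0,\infty]^m$ with $\operatorname{tr}H\le2K+1$. For $\lambda_0=0$ this is trivial.

Consider any state, so that $\operatorname{tr}H\le K+1$ by (3). Let $|J|\le K$, and let $\Pi_J$ project onto the span of $M\Phi_J$. By (2), setting $v_J=\infty$ replaces $H$ by $H+M\Pi_JM$, whose trace is at most $2K+1$. Therefore

$$\langle E,HE\rangle\le W,\qquad\|\Pi_JME\|_F^2\le W. \tag{6}$$

Taking $J=S$ gives $|\langle M\Phi X,ME\rangle|\le f\sqrt W$.

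(a) By (6), in every state

$$f^2-2f\sqrt W-W\le\|MY\|_F^2-\|E\|_F^2\le f^2+2f\sqrt W .$$

The right side is at most $8W$ in a solved state. The returned state thus has $f\le(1+\sqrt{10})\sqrt W$, and

$$\|HY-\Phi X\|_F\le\|M^2\Phi X\|_F+\|HE\|_F\le f+\sqrt W\le\sqrt{27W}.$$

If $\lambda_0=0$, the returned state has $MY=0$, so every snapshot lies in the span of $\Phi_A$. There are finitely many sets $A$ with $|A|<K$. By (A1) and (A2), almost surely this can happen only for those containing $S$. Then $X$ attains the value zero in (2), and $\bar X=X$.

(b) Taking $J=\{j\}$ in (6) gives $\|u_j^\top ME\|\le\sqrt W$, so $r\le f+\sqrt W\le3f/2$. From (3), (6) and $\sum_{j\notin A}|p_j-\ell_j|\le\delta$,

$$\sum_{j\notin A}p_j\|u_j^\top M\Phi X\|^2\le(1+\delta)f^2,\qquad\sum_{j\notin A}p_j\|u_j^\top ME\|^2\le(1+\delta)W .$$

The second bound uses $M(P-M^2)M\preceq H$. Minkowski's inequality gives the first part of (5). Finally,

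$$\sum_{j\in S\setminus A}a_jg_j^\top\mu_j=\langle M\Phi X,MY\rangle\ge f(f-\sqrt W)\ge(f+\sqrt W)^2/\omega>0 .$$

This gives the second part of (5), and also $r>0$. ∎

### A.3. Counters and Cost

The *cost* of a round is the sum of $p_j$ over the selected columns.

**Lemma A.2.** *At the start of any round, for every $j$,*

$$(N_j-1)\log\Lambda\le\log\frac mK+\frac{\Lambda-1}{K}\times(\text{total cost of the earlier rounds}).$$

*Proof.* Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\log x$ for $x>1$. Define

$$\Xi=\min_{c>0}\Big\{\sum_j\psi(c\Lambda^{N_j})-K\log c\Big\}.$$

The derivative of the bracket in $\log c$ is $\sum_j\min(1,c\Lambda^{N_j})-K$. The minimizer is therefore the $c$ of Step 1.

Initially $\Xi=K+K\log(m/K)$. Since $\psi$ is 1-Lipschitz, a round increases $\Xi$ by at most $\Lambda-1$ times its cost. Since $\psi(x)\ge\min(1,x)$, we always have $\Xi\ge K+K\log(1/c)$.

Finally, $c$ never increases, and $j$ can be selected only while $c\Lambda^{N_j}<1$. Hence $\Lambda^{N_j-1}\le1/c$. Combining these bounds proves the lemma. ∎

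### A.4. A Reference Process

The scale $r$ in Step 3 depends on $X$. For the analysis we remove this dependence. Fix $h\ge1$. The *reference process* follows the algorithm, except that it uses

$$\sigma=sU^{1/(2\alpha)},\qquad s=2hk\max_{j\in S}a_j ,$$

and stops only when $S\subseteq A$, which is a solved state. Lemma A.2 applies to it unchanged. Number its rounds from zero, and let $t_*$ be the first round that begins in a solved state.

Let $\mathcal O$ be the intersection of three events:

- the event of Lemma A.1;
- $\|g_j\|\le h$ for all $j\in S$;
- $|u_j^\top\xi|\le b$ for all $j\notin A$ in the first $Z^5$ rounds.

The third fails with probability at most $2mZ^5e^{-b^2/2}\le2Z^{-2}$. On the first two, every unsolved state satisfies

$$f\le s/2,\qquad0<r\le s. \tag{7}$$

**Lemma A.3.** *The output of the algorithm satisfies the conclusions of Lemma A.1(a) with probability at least $\Pr(\mathcal O\cap\{t_*<Z^5\})$.*

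*Proof.* Fix $(X,E)$ in the first two events of $\mathcal O$. Modify the reference process so that it discards each round with $\sigma>r$. By (7), in an unsolved state,

$$\Pr(\sigma\le x\mid\sigma\le r)=(x/r)^{2\alpha}\qquad(0\le x\le r).$$

So until a solved state is reached, the retained rounds have exactly the law of the algorithm.

On the third event of $\mathcal O$, a round with $\sigma>r$ has $|u_j^\top z|\le1+b<\theta$ for all $j\notin A$. It selects nothing, so discarding it changes nothing. Thus on $\mathcal O\cap\{t_*<Z^5\}$ the modified process reaches a solved state after fewer than $Z^5$ retained rounds. ∎

From now on all probabilities refer to the reference process. Let $\mathcal F_t$ be generated by the triples $(\tau,U,z)$ of the rounds before $t$. For $j\in S$, let $\mathcal F_t^j$ also contain $E$ and all rows of $X$ other than $j$. At the start of round $t$, define

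$$B_{j\tau}=1+\sum\frac{a_j^2}{\sigma^2},$$

where the sum runs over the earlier rounds that used snapshot $\tau$, each with its own $a_j$ and $\sigma$.

**Lemma A.4.** *Given $\mathcal F_t^j$, the entries $g_{j\tau}$ are independent Gaussians with variances $1/B_{j\tau}$. If round $t$ uses snapshot $\tau$, it multiplies $B_{j\tau}$ by $1+\rho$, where*

$$\rho=\rho_0U^{-1/\alpha},\qquad\rho_0=\frac{a_j^2}{s^2B_{j\tau}}\le1 .$$

*Moreover,*

$$\Pr(j\text{ is selected}\mid\mathcal F_t^j,\tau)\ge0.3\,(\rho_0/\theta^2)^\alpha . \tag{8}$$

*Proof.* In each round, $(M,\sigma,\tau)$ is determined by the earlier triples and by independent randomness. The likelihood of the transcript therefore depends on $g_j$ only through the factors $\exp(-\frac12\|z-MY_\tau/\sigma\|^2)$. Each exponent is a quadratic in the single entry $g_{j\tau}$, with leading coefficient $-a_j^2/(2\sigma^2)$. Bayes' rule gives the first claim, and the second is the definition of $B_{j\tau}$.

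If $j\in A$, then (8) is trivial. Otherwise, given $\mathcal F_t^j$, $\tau$ and $U$, the variable $u_j^\top z$ is Gaussian with variance $1+\rho$. When $\rho\ge\theta^2$, it exceeds $\theta$ in absolute value with probability at least $\Pr(|\mathcal N(0,1)|\ge1)>0.3$, whatever its mean. Finally, $\Pr(\rho\ge\theta^2)=(\rho_0/\theta^2)^\alpha$. ∎

We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^x$ with probability at most $e^{-x}$. Let $\zeta_t\in[0,1]$ be adapted, with conditional means $e_t$. The conditional means of $e^{\zeta_t}$ and $e^{-\zeta_t}$ are at most $e^{2e_t}$ and $e^{-e_t/2}$. Hence each of

$$\sum\zeta_t\le2\sum e_t+x,\qquad\sum e_t\le2\sum\zeta_t+2x \tag{9}$$

holds for all partial sums with probability at least $1-e^{-x}$.

Let $q_t$ be the probability, given $\mathcal F_t$, that round $t$ selects the index $j\in S$ with the largest $a_j$, breaking ties by order. By (8), for that index,

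$$q_t\ge\frac{0.3}{T}\sum_\tau\big(4h^2k^2\theta^2B_{j\tau}\big)^{-\alpha}. \tag{10}$$

By (9), with probability at least $1-\eta$, at the start of every round $t$,

$$\sum_{t'<t}q_{t'}\le2\sum_{j\in S}N_j+2\log(1/\eta). \tag{11}$$

## APPENDIX B. PROOF OF THEOREM 3.1

In both parts $K\ge(1+\varepsilon)\omega\kappa k$. Set $\eta=1/(10Z)$ and $h=(1+\delta)\kappa\sqrt T$. Gaussian concentration gives $\Pr(\|g_j\|>h)\le e^{-\delta^2T/2}$. For large $C$ we therefore have $\Pr(\mathcal O)\ge1-3\eta$, and also $\theta^2\le T$.

**Step 1: exposure is bounded by selections.** Define the exposure of row $j\in S$ as

$$D_j=\sum_\tau(1-1/B_{j\tau}).$$

A round increases it by at most $\min(1,\rho)$. Averaging over $U$,

$$\mathbb E\min(1,\rho)=\rho_0\big(1+\log(1/\rho_0)\big)\le5\rho_0\log Z+Z^{-5}.$$

The inequality is the tangent bound at $\rho_0=Z^{-5}$ for this concave function.

By (8), the expected increase of $D_j$ given $\mathcal F_t^j$ is at most $17\theta^2\log Z$ times the probability of selecting $j$, plus $Z^{-5}$. Apply the first bound of (9) to the increments of $D_j$ and the second to those of $N_j$, with $x=\log(2k/\eta)$. With probability at least $1-\eta$, for all $j\in S$ and all $t\le Z^5$,

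$$D_j\le C_1\theta^2\log Z\,(N_j+\log Z), \tag{12}$$

where $C_1$ is absolute.

**Step 2: low exposure prevents cancellation.** Let $j\in S\setminus A$. Given $\mathcal F_t^j$, the vector $\mu_j/a_j$ is $g_j$ plus a fixed vector. By Lemma A.4 it is Gaussian, with covariance $\operatorname{diag}(1/B_{j\tau})\preceq I$ of trace $T-D_j$.

A ball about the origin has the largest probability when the Gaussian is centered (Anderson, 1955). For a centered Gaussian $w\in\mathbb R^T$ with covariance at most $I$, Lemma 1 of Laurent & Massart (2000) gives

$$\Pr\big(\|w\|^2\le\mathbb E\|w\|^2-\delta T\big)\le e^{-\delta^2T/4}.$$

By a union bound, with probability at least $1-\eta$, for all $j\in S\setminus A$ and $t\le Z^5$,

$$D_j\le\delta T\quad\Longrightarrow\quad\|\mu_j\|^2\ge(1-2\delta)Ta_j^2 . \tag{13}$$

**Step 3: without cancellation, cost is bounded by gain.** Call a round *sound* if its state is unsolved, the first two events of $\mathcal O$ hold, and the conclusion of (13) holds for every $j\in S\setminus A$. Soundness is determined by $\mathcal F_t$, $X$ and $E$. Define

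$$Q_t=\sum_{j\notin A}p_j\mathbf 1\{|\mu_{j\tau}|\ge(1-\delta)\theta\sigma\},\qquad G_t=\sum_{j\in S\setminus A}\mathbf 1\{|\mu_{j\tau}|\ge(1+\delta)\theta\sigma\}.$$

Since $b=\delta\theta$, on $\mathcal O$ each round $t<Z^5$ costs at most $Q_t$ and selects at least $G_t$ members of $S$.

Condition on $\mathcal F_t$, $X$ and $E$ in a sound round. We have $\sigma^2=s^2U$ and $\|\mu_j\|\le s$, so

$$\mathbb EQ_t=\frac{\sum_{j\notin A}p_j\|\mu_j\|^2}{(1-\delta)^2\theta^2s^2T},\qquad\mathbb EG_t=\frac{\sum_{j\in S\setminus A}\|\mu_j\|^2}{(1+\delta)^2\theta^2s^2T}.$$

Soundness gives $a_j\|g_j\|\le(1+\delta)(1-2\delta)^{-1/2}\kappa\|\mu_j\|$. Put $\kappa'=(1+10\delta)\omega\kappa$. For $\delta\le0.01$,

$$(1+\delta)^5(1-\delta)^{-3}(1-2\delta)^{-1/2}\le1+10\delta ,$$

so (5) yields

$$(1+\delta)\,\mathbb EQ_t\le(1-\delta)\,\kappa'\,\mathbb EG_t . \tag{14}$$

Note that $Q_t\le K$ and $\kappa'G_t\le\kappa'k\le(1-0.45\varepsilon)K$. Let $V_t=(\delta/K)(Q_t-\kappa'G_t)$ in sound rounds, and $V_t=0$ otherwise. Then $|V_t|\le\delta$ and $V_t^2\le(\delta^2/K)(Q_t+\kappa'G_t)$. By (14),

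$$\mathbb Ee^{V_t}\le1+\mathbb EV_t+\mathbb EV_t^2\le1 .$$

By Ville's inequality, with probability at least $1-\eta$, for all $t$,

$$\sum_{t'<t}V_{t'}\le\log(1/\eta). \tag{15}$$

**Step 4: induction.** Work on the intersection of $\mathcal O$, (11), (12), (13) and (15). It has probability at least $1-7\eta$. Put $t_1=\min(t_*,Z^5)$.

Suppose $t\le t_1$ and all earlier rounds were sound. Let $N=\max_{j\in S}N_j$ at the start of round $t$. Then $\sum_{t'<t}G_{t'}\le kN$, so Lemma A.2 and (15) give

$$(N-1)\log(1+\delta)\le\log m+(1-0.45\varepsilon)\,\delta N+\log(1/\eta).$$

Since $\log(1+\delta)\ge\delta-\delta^2/2$, we obtain $N\le R:=C_2\varepsilon^{-2}\log Z$ with $C_2$ absolute. By (12) and the hypothesis on $T$,

$$D_j\le C_3\varepsilon^{-4}\log^3Z\le\delta T\qquad(j\in S).$$

If $t<t_1$, then (13) shows that round $t$ is sound as well. By induction, $N_j\le R$ and $D_j\le\delta T$ for all $j\in S$ and $t\le t_1$.

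We have $hk\le m\sqrt T$ and $\theta^2\le T$. So (10) gives $q_t\ge0.3(1-\delta)/(4Z^2)\ge1/(14Z^2)$ for $t<t_1$. Since $R\le T$, (11) gives

$$t_1\le14Z^2\big(2kR+2\log(1/\eta)\big)\le56Z^3<Z^5 .$$

Hence $t_*<Z^5$, and Lemma A.3 applies. Part (i) follows at once. Part (ii) follows from $W\le CKT$ after restoring the factor $\lambda$. ∎

## APPENDIX C. PROOF OF THEOREM 4.1

Here $Z=m$, $\alpha\le1/4$ and $\theta^{2\alpha}=e$. We drop the snapshot index. Set

$$\eta=\frac\beta{10},\qquad h=\nu+\sqrt{2\log(2k/\eta)},\qquad R=1+\frac{\log m}{\log\Lambda}.$$

By (4), $1/\beta\le K<m$. Thus $2m^{-2}\le\eta$ and $\Pr(\mathcal O)\ge1-3\eta$.

**Step 1: precision is bounded by selections.** Put $\gamma=\alpha/50$ and condition on $\mathcal F_t^j$. Since $\Pr(\rho>x)\le(\rho_0/x)^\alpha$,

$$\mathbb E(1+\rho)^\gamma-1\le\gamma\rho_0^\alpha\Big(\int_0^1x^{-\alpha}dx+\int_1^\infty x^{\gamma-1-\alpha}dx\Big)=\rho_0^\alpha\Big(\frac\gamma{1-\alpha}+\frac1{49}\Big)\le0.03\rho_0^\alpha .$$

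Let $I_j$ indicate that $j$ is selected. By (8), $\mathbb EI_j\ge0.1\rho_0^\alpha$. Hence

$$\mathbb E\big[(1+\rho)^\gamma2^{-I_j}\big]\le\mathbb E(1+\rho)^\gamma-\tfrac12\mathbb EI_j\le1 .$$

So $B_j^\gamma2^{-N_j}$ is a supermartingale starting at one. With probability at least $1-\eta$, for all $j\in S$ and all rounds,

$$B_j^\alpha\le(2^{N_j}k/\eta)^{50}. \tag{16}$$

**Step 2: the total cost is small.** Define

$$q=0.1\,(2hk)^{-2\alpha}(2^Rk/\eta)^{-50},\qquad t_0=\Big\lceil\frac{2kR+2\log(1/\eta)+1}{q}\Big\rceil .$$

Then $t_0/\eta\le(1+\nu)^{2\alpha}(2^Rk/\beta)^{C_4}$ with $C_4$ absolute. Also $1/\alpha=O(\log\log m)$ and $R/\alpha=O(\sqrt{\log m\log\log m})$. For large $C$, (4) therefore implies

$$2\Lambda\,t_0\,(t_0/\eta)^{1/\alpha}\le K. \tag{17}$$

In particular $K\ge3$ and $t_0<m$.

With probability at least $1-\eta$, every round $t<t_0$ has $U\ge\eta/t_0$. Work on the intersection of this event with $\mathcal O$, (11) and (16). It has probability at least $1-6\eta$. Put $t_1=\min(t_*,t_0)$.

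In a round $t<t_1$, each selected column has $|\mu_j|\ge(\theta-b)\sigma\ge\sigma$. By (5) and (7), the cost of the round is at most

$$\sigma^{-2}\sum_{j\notin A}p_j\mu_j^2\le\frac{2(3f/2)^2}{\sigma^2}\le\frac{2s^2}{\sigma^2}=2U^{-1/\alpha}\le2(t_0/\eta)^{1/\alpha}.$$

By (17) and Lemma A.2, at the start of every round $t\le t_1$,

$$(N_j-1)\log\Lambda\le\log(m/K)+1\le\log m .$$

Thus $N_j\le R$ for all $j$.

**Step 3: termination.** By (10) and (16), $q_t\ge q$ for every $t<t_1$. Then (11) gives $qt_1\le2kR+2\log(1/\eta)$, so $t_1<t_0$. Hence $t_*<t_0<Z^5$, and Lemma A.3 applies. Since $1/\eta<10m$, we have $W\le CK\log m$. Restoring the factor $\lambda$ completes the proof. ∎

## References

Anderson, T.W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. American Mathematical Society*, 6, 1955.

Barthe, F. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

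Chandrasekaran, G., Meka, R., and Stavropoulos, K. Sparse linear regression is easy on random supports. *arXiv preprint*, 2025.

Clarkson, K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

Dereziński, M. and Mahoney, M.W. Determinantal point processes in randomized numerical linear algebra. *Notices of the AMS*, 68(1), 2021.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. *Symposium on Theory of Computing*, 2015.

Eldar, Y.C. and Rauhut, H. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Information Theory*, 56(1), 2010.

Feng, P. and Bresler, Y. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *ICASSP*, 1996.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Computer and System Sciences*, 65(4), 2002.

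Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *Conference on Learning Theory*, 2015.

Gribonval, R., Rauhut, H., Schnass, K., and Vandergheynst, P. Atoms of all channels, unite! *J. Fourier Analysis and Applications*, 14, 2008.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *Conference on Learning Theory*, 2013.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. On the power of preconditioning in sparse linear regression. *Foundations of Computer Science*, 2021.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *Conference on Learning Theory*, 2024.

Kim, J.M., Lee, O.K., and Ye, J.C. Compressive MUSIC. *IEEE Trans. Information Theory*, 58(1), 2012. arXiv:1004.4398.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

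MacKay, D.J.C. Bayesian interpolation. *Neural Computation*, 4(3), 1992.

Natarajan, B.K. Sparse approximate solutions to linear systems. *SIAM J. Computing*, 24(2), 1995.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*, 2016.

Spielman, D.A. and Teng, S.-H. Smoothed analysis of algorithms. *J. ACM*, 51(3), 2004.

Tipping, M.E. Sparse Bayesian learning and the relevance vector machine. *J. Machine Learning Research*, 1, 2001.

Warmuth, M.K. and Kuzmin, D. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *J. Machine Learning Research*, 9, 2008.

Wipf, D.P. Sparse estimation with structured dictionaries. *Advances in Neural Information Processing Systems 24*, 2011.

Wipf, D.P. Analysis of VB factorizations for sparse and low-rank estimation. *International Conference on Machine Learning*, 2016.

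Wipf, D.P. and Rao, B.D. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Processing*, 55(7), 2007.

Xiao, F. and Slock, D.T.M. Large-system analysis of sparse Bayesian learning. *arXiv:2609.06560*, 2026.

Zhang, Y., Wainwright, M.J., and Jordan, M.I. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*, 2014.
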